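# Model Selection via Convex Aggregation of Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much worse than the best single model a convex aggregate of $M$ binary classifiers, learned from $T$ examples, can be. For real-valued models, empirical risk minimization over the convex hull is known to lose about $\sqrt{\log(M)/T}$, far from the optimal $\log(M)/T$. We show that classifiers behave differently, and that for a smooth, strongly convex margin loss $L$ the answer is decided by $L'(1)$. If $L'(1)=0$, as for the squared loss, both empirical risk minimization and one pass of stochastic mirror descent attain the optimal rate. If $L'(1)<0$, as for the logistic and exponential losses, empirical risk minimization loses $(c_L+o(1))(\log(M/T^{1/3})/T)^{2/3}$ in the worst case when $T^{1/3}\ll M\le e^{o(T)}$, with an explicit constant $c_L$. No temperature schedule gives mirror descent a better order. The rates extend, as upper bounds, to actively queried labels.

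## 1 Introduction

Given several trained classifiers, one can select one of them or fit a weighted vote. The vote comes from a richer class, but its weights have to be estimated. If one classifier was already as good as any vote, then fitting the weights can only hurt. This paper determines by how much.

We use the setting of Ganti (2015). Examples $(x_1,y_1),\dots,(x_T,y_T)$ are drawn i.i.d. from a distribution $P$ on $\mathcal X\times\{-1,+1\}$. We are given $M\ge2$ models $b_j:\mathcal X\to\{-1,+1\}$ and a convex margin loss $L$. For $\theta$ in the simplex $\Delta_M$, let $f_\theta(x)=\langle\theta,b(x)\rangle$ and $R(\theta)=\mathbb E L(yf_\theta(x))$. Let $R_j$ be the risk of $b_j$. The *regret* of $\theta$ is $R(\theta)-\min_jR_j$.

Ganti's algorithm, SMD-AMA, is an active version of the mirror descent method of Juditsky et al. (2005). It queries $y_t$ with probability
$$p_t=4p_t^+(1-p_t^+)(1-t^{-\mu})+t^{-\mu},\tag{1}$$
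where $p_t^+$ is the current estimate of $\mathbb P[y_t=1\mid x_t]$ and $\mu\in[0,1)$. Its excess risk over the best aggregate, and hence its regret, is $O(\sqrt{\log(M)/T^{1-\mu}})$.

That analysis uses only that the models are bounded, but the query rule points to something special about classifiers. For the squared loss, $4p_t^+(1-p_t^+)=1-f_\theta(x_t)^2$, where $\theta$ is the current iterate. For $\pm1$-valued models this is the variance of the prediction of a model drawn from $\theta$. So an aggregate that predicts almost like one classifier must be made of models that mostly agree with it. This fails for real-valued models, whose deviations can cancel, and for them Lecué and Mendelson (2009, 2013) showed that minimizing empirical risk over the hull is a poor way to compete with the best model. **How large is the regret of convex aggregation when the models are classifiers?**

**Contributions.** We answer this question for smooth, strongly convex, decreasing losses. For $\log_2M\le T\le M$, the worst-case regret of empirical risk minimization over the hull has the following order.

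| Models | Loss | Regret | Source |
|---|---|---|---|
| real-valued | squared | $\sqrt{\log(M)/T}$, up to logarithms | Lecué and Mendelson |
| classifiers | $L'(1)=0$ (squared) | $\log(M)/T$, which is optimal | Theorem 1 |
| classifiers | $L'(1)<0$ (logistic, exponential) | $(\log(M)/T)^{2/3}$ | Theorem 2 |

In the last case we find the exact leading constant, and the order for every $M$. Mirror descent attains the same two rates once its temperature is tuned to the data, and no tuning improves them. With the squared loss and the rule (1), its regret is $O(\log(M)/T^{1-\mu})$, the square of the bound for SMD-AMA.

Section 2 recalls the benchmark, Section 3 describes the procedures, and Section 4 contains the main results. Section 5 discusses earlier work, and Section 6 bounds the number of queries.

## 2 A brief introduction to model selection aggregation

Nemirovski (2000) distinguished *convex aggregation*, where one competes with $\min_\theta R(\theta)$, from *model selection aggregation*, where one competes with $\min_jR_j$. For the squared loss and large $M$, the optimal rates are $\sqrt{\log(M)/T}$ and $\log(M)/T$ respectively (Tsybakov, 2003).

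A standard argument shows that the second rate cannot be improved for classifiers. Let $L$ be convex and non-increasing on $[-1,1]$, and let $k=\lfloor\log_2M\rfloor\le T$. Give $k$ points mass $1/(2T)$ each, and put the remaining mass on a point where every model is right. Let the models realize all $2^k$ labelings, and choose the true labeling uniformly. Each of the $k$ points is unseen with probability at least $1/2$, and then the expected loss on it is at least $L(0)$. Hence every learner with predictions in $[-1,1]$ has worst-case expected regret at least
$$(L(0)-L(1))\,\frac{\lfloor\log_2M\rfloor}{4T}.\tag{2}$$

## 3 Algorithm Design

**Assumption 1.** On $[-1,1]$, the loss $L$ is five times continuously differentiable and $L''>0$. Moreover $L'(1)\le0$.

**Assumption 2.** The query probability $p_t\in[t^{-\mu},1]$ is a function of $x_t$ and the earlier rounds. Given these and $y_t$, the query indicator $Q_t$ is Bernoulli$(p_t)$.

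Both assumptions are in force from now on. The rule (1) satisfies the second, and $\mu=0$ is passive learning. We write $n=T^{1-\mu}$. Unless stated otherwise, the positive constants $C,c$ depend only on $L$, and they may change from line to line.

**Importance weighted averages.** For a function $F(x,y)$, let $PF$ be its mean at a fresh example, and let
$$\hat PF=\frac1T\sum_{t=1}^T\frac{Q_t}{p_t}F(x_t,y_t).$$
Bernstein's inequality for martingales (Freedman, 1975) says the following. A sum of $T$ martingale differences, bounded by $b$ and with conditional variances at most $s^2$, exceeds $\sqrt{2Ts^2\ell}+b\ell/3$ in absolute value with probability at most $2e^{-\ell}$. For a fixed $F$ with $|F|\le1$ we can take $b=2T^\mu$ and $s^2=T^\mu PF^2$. So with probability at least $1-2e^{-\ell}$,
$$|(\hat P-P)F|\le\sqrt{2\ell\,PF^2/n}+\ell/n.\tag{3}$$

**Stacking.** Our first procedure returns any minimizer $\theta^{\rm st}$ of $\hat PL(yf_\theta)$ over $\Delta_M$. It has no tuning parameter. Following Breiman (1996), we call it stacking.

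**Design of SMD-VT.** Our second procedure is SMD-AMA with a variance-tuned temperature, an idea of Cesa-Bianchi, Mansour and Stoltz (2007).

> **Algorithm 1: SMD-VT** (Input: loss $L$, parameter $\mu$, a query rule)
>
> 1. Let $\theta_0$ be uniform, $\xi_0=0$, $V_0=0$ and $G=|L'(-1)|$. Repeat Steps 2–6 for $t=1,\dots,T$.
> 2. Receive $x_t$, let $f_t=\langle\theta_{t-1},b(x_t)\rangle$, and query $y_t$ with probability $p_t$.
> 3. Let $\omega_t=(Q_t/p_t)L'(y_tf_t)$ and $g_t=\omega_ty_tb(x_t)$.
> 4. Let $\xi_t=\xi_{t-1}+g_t$ and $V_t=V_{t-1}+\omega_t^2(1-f_t^2)$.
> 5. Let $\beta_t=\big(4G^2(t+1)^{2\mu}+V_t/\log M\big)^{1/2}$.
> 6. Let $\theta_{t,j}\propto\exp(-\xi_{t,j}/\beta_t)$.
> 7. Return $\theta^{\rm md}=\frac1T\sum_{t=1}^T\theta_{t-1}$.

## 4 Excess Risk Analysis

Define
$$\Gamma(\theta)=P\big[(1-f_\theta^2)\,|L'(yf_\theta)|\big],\qquad \Psi(\theta,\tau)=\sqrt{\Gamma(\theta)\tau}+\big(|L'(1)|\,\tau\big)^{2/3}+\tau .$$

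**Theorem 1.**

(a) *For $\delta\in(0,1)$, with probability at least $1-\delta$, for all $\theta^\circ\in\Delta_M$,*
$$R(\theta^{\rm st})\le R(\theta^\circ)+C\,\Psi\big(\theta^\circ,\log(M/\delta)/n\big).$$

(b) *For all $\theta^\circ\in\Delta_M$,*
$$\mathbb ER(\theta^{\rm md})\le R(\theta^\circ)+C\,\Psi\big(\theta^\circ,\log(M)/n\big).$$

Since $\Gamma$ is bounded, the theorem contains the usual rate $\sqrt{\log(M)/n}$ against the best aggregate. Since the models are classifiers, $\Gamma$ vanishes at every vertex of the simplex. So if $L'(1)=0$, the regret is $O(\log(M)/n)$, which matches (2) when $\mu=0$. For all other losses the middle term of $\Psi$ is needed.

**Theorem 2.** *Let $L'(1)<0$ and $\mu=0$. Let $\mathcal S(T,M)$ be the supremum of the expected regret of stacking over distributions, models and tie-breaking rules, and let $\rho=\log(M/T^{1/3})$.*

(a) *If $\rho\to\infty$ and $\rho/T\to0$, then $\mathcal S(T,M)=(c_L+o(1))(\rho/T)^{2/3}$, where*
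$$c_L=\frac32\left(\frac{|L'(1)|+|L'(-1)|}{\sqrt{L''(1)}/|L'(1)|+\sqrt{L''(-1)}/|L'(-1)|}\right)^{2/3}.$$
*The lower bound holds however ties are broken.*

(b) *In the same regime, replace Step 5 of Algorithm 1 by any rule that chooses $\beta_t>0$ from the first $t$ examples. Its worst-case expected regret is at least $(c-o(1))(\rho/T)^{2/3}$.*

(c) *For all $M\ge2$ and $T\ge\log_2M$, up to factors depending only on $L$,*
$$\mathcal S(T,M)\asymp\min\left\{\frac MT,\ \Big(\frac{\log(e+M/T^{1/3})}{T}\Big)^{2/3}\right\}.$$

For the exponential loss $c_L\approx1.85$, and for the logistic loss $c_L\approx0.87$. Part (c) is proved in the appendix.

The dichotomy has a simple cause. Move a little weight away from a model $b_1$. To first order, this gains on the points where $b_1$ is wrong, and loses in proportion to $|L'(1)|$ where $b_1$ is right. If $L'(1)=0$, the first-order term has a single sign, and its mean absorbs its fluctuations. If $L'(1)<0$, the gain and the loss can cancel in the mean while the fluctuations remain.

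### 4.1 Proof of Theorem 1

Let $m_j=\mathbf 1\{b_j(x)\ne y\}$, let $w_\theta=\sum_j\theta_jm_j$ be the weight of the wrong models, and let $\phi(w)=L(1-2w)$. Then
$$R(\theta)=P\phi(w_\theta),\qquad\Gamma(\theta)=2P[\phi'(w_\theta)w_\theta(1-w_\theta)].$$
Fix constants with $0<\alpha\le\phi''\le\bar\alpha$ on $[0,1]$. For $i\in\{0,1\}$ put
$$a_i=\phi'(i),\qquad h_i=\phi''(i),\qquad\chi_i(w)=\int_0^1\phi''(i+s(w-i))\,ds .$$
Thus $a_1>a_0=2|L'(1)|$, $\chi_i\in C^3[0,1]$, $\chi_i\ge\alpha$, and $\phi'(w)=a_i+(w-i)\chi_i(w)$.

A *vote product* is a product of at most three factors of the form $w_{\theta'}$ or $1-w_{\theta'}$, where $\theta'\in\Delta_M$ may differ between factors. Let $\tau=\log(M/\delta)/n$. By Lemma 1 in the appendix, with probability at least $1-\delta$,
$$\big|(\hat P-P)[Z\chi(w_\theta)]\big|\le C\big(\sqrt{\tau PZ}+\tau\big)\tag{4}$$
for all vote products $Z$, all $\theta\in\Delta_M$ and all $\chi\in\{1,\chi_0,\chi_1\}$.

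**A sufficient condition.** Write $w=w_\theta$ and $w^\circ=w_{\theta^\circ}$, and put
$$\mathcal E=R(\theta)-R(\theta^\circ),\qquad D=P(w-w^\circ)^2,$$
$$A=P[\phi'(w)w(1-w^\circ)],\qquad B=P[\phi'(w)(1-w)w^\circ].$$
Then $A,B\ge0$ and $A-B=P[\phi'(w)(w-w^\circ)]$. We have
$$\mathcal E+\tfrac\alpha2D\le A-B,\qquad A\le C\big(\Gamma(\theta^\circ)+D+a_0\sqrt D\big).\tag{5}$$
The first inequality is strong convexity. For the second, $a_0+\alpha w\le\phi'(w)\le a_0+\bar\alpha w$ gives
$$\phi'(w)w\le\frac{2\bar\alpha}{\alpha}\phi'(w^\circ)w^\circ+2\bar\alpha(w-w^\circ)^2+a_0|w-w^\circ| .$$
Multiply by $1-w^\circ$ and integrate.

Now suppose that
$$A-B\le C\big(\sqrt{\tau(A+B)}+\tau\big).\tag{6}$$
If $A\le B$, then $\mathcal E+\frac\alpha2D\le0$. Otherwise $A+B\le2A$, and (5) gives
$$\mathcal E+\tfrac\alpha2D\le C\big(\sqrt{\tau\Gamma(\theta^\circ)}+\sqrt{\tau D}+\sqrt{a_0\tau}\,D^{1/4}+\tau\big).$$
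By Young's inequality, the two terms on the right that contain $D$ contribute at most $\frac\alpha4D+C\tau+C(a_0\tau)^{2/3}$. In both cases,
$$\mathcal E+\tfrac\alpha4D\le C\,\Psi(\theta^\circ,\tau).\tag{7}$$
It remains to verify (6) for each procedure.

**Stacking.** Take $\theta=\theta^{\rm st}$, and define $\hat A,\hat B$ with $\hat P$ in place of $P$. First-order optimality in the direction of $\theta^\circ$ says that $\hat A\le\hat B$.

The integrand of $A$ is $a_0Z_1+Z_2\chi_0(w)$, with the vote products $Z_1=w(1-w^\circ)$ and $Z_2=wZ_1$. Since $a_0PZ_1+\alpha PZ_2\le A$, (4) gives $|\hat A-A|\le C(\sqrt{\tau A}+\tau)$. The same argument with $Z_1=(1-w)w^\circ$ applies to $B$. This proves (6), and hence part (a).

**Mirror descent.** Now let $\tau=\log(M)/n$. Redefine $\mathcal E,D,A,B$ as the expected averages over $t\le T$ of their values at $\theta_{t-1}$. The inequalities (5) still hold, by concavity of the square root. Lemma 2 in the appendix gives
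$$\sum_{t=1}^T\langle g_t,\theta_{t-1}-\theta^\circ\rangle\le3\sqrt{V_T\log M}+4GT^\mu\log M .$$
The left side has expectation $T(A-B)$. The conditional mean of $V_t-V_{t-1}$ is at most $T^\mu P[\phi'(w)^2w(1-w)]$, with $w=w_{\theta_{t-1}}$. Since $w(1-w)\le w(1-w^\circ)+(1-w)w^\circ$, we get
$$\mathbb EV_T\le a_1T^{1+\mu}(A+B).$$
Jensen's inequality now gives (6), hence (7). Part (b) follows because $R$ is convex. ∎

### 4.2 Proof of the upper bound in Theorem 2(a)

Let $b_1$ be a best single model. Define
$$d_j=\mathbf 1\{b_j\ne b_1\},\qquad v_\theta=\sum_j\theta_jd_j=|w_\theta-m_1|,\qquad\psi_\theta=|\phi'(w_\theta)-\phi'(m_1)|\le\bar\alpha v_\theta .$$
Let $\kappa=a_0$ when $m_1=0$, and $\kappa=-a_1$ when $m_1=1$. The derivative of the loss at $\theta$, when weight is moved from model $1$ to model $j$, is
$$\phi'(w_\theta)(m_j-m_1)=(\kappa+\psi_\theta)d_j.\tag{8}$$
Also
$$\psi_\theta v_{\theta'}=(1-m_1)w_\theta w_{\theta'}\chi_0(w_\theta)+m_1(1-w_\theta)(1-w_{\theta'})\chi_1(w_\theta).$$
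So on the event (4), for all $\theta,\theta'$,
$$\big|(\hat P-P)[\psi_\theta v_{\theta'}]\big|\le C\big(\sqrt{\tau P[v_\theta v_{\theta'}]}+\tau\big).\tag{9}$$

Take $\theta=\theta^{\rm st}$ and drop the subscript. Let $\mathcal E$ be its regret, let $D=Pv^2$, and let
$$H=\phi(m_1)-\phi(w)-\phi'(w)(m_1-w)\ge\tfrac\alpha2v^2 .$$
Optimality gives $\hat P[(\kappa+\psi)v]\le0$. Hence, by (9),
$$\mathcal E+PH=P[(\kappa+\psi)v]\le(P-\hat P)[\kappa v]+C\big(\sqrt{\tau D}+\tau\big).\tag{10}$$

Put $u=(\rho/T)^{1/3}\to0$ and $\delta=1/T$. Then $\tau=(\rho+\frac43\log T)/T=o(u^2)$. Events of probability $O(1/T)$ contribute $o(u^2)$ to the expected regret, so we may discard them. All estimates below are uniform over distributions and models.

**The linear term.** We use Maurey's sampling argument. Let $K=\lceil T^{1/3}/\rho\rceil$, so that $Ku\le u+\rho^{-2/3}\to0$. The number of points of $\Delta_M$ whose coordinates are multiples of $1/K$ is
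$$\binom{M+K-1}{K}\le\big(e(1+\rho e^\rho)\big)^K=e^{(1+o(1))K\rho}.$$
Also $\log T=o(K\rho)$. So with probability at least $1-1/T$, (3) holds for $F=\kappa v_{\theta'}/a_1$ at all these points $\theta'$, with $\ell/T=(1+o(1))Ku^3$.

Let $\theta'$ be the empirical distribution of $K$ independent draws from $\theta$. Pointwise, $v_{\theta'}$ has mean $v$ and second moment at most $v^2+v/K$. Averaging (3) over $\theta'$ gives
$$(P-\hat P)[\kappa v]\le\sqrt{(2+o(1))u^3\big(P[\kappa^2v]+CKD\big)}+CKu^3 .$$
With (10), this yields
$$\mathcal E+PH\le(1+o(1))\sqrt{2u^3P[\kappa^2v]}+o\big(u\sqrt D+u^2\big).\tag{11}$$

**The constant.** We may assume $\mathcal E\ge0$. Since $Pv\le\sqrt D$ and $PH\ge\alpha D/2$, (11) forces $D=O(u^2)$ and $Pv=O(u)$. Therefore $0\le P[(\kappa+\psi)v]\le O(u^2)$. As $0\le P[\psi v]\le\bar\alpha D$, we get $P[\kappa v]=O(u^2)$.

Let $v_i=P[v\mathbf 1\{m_1=i\}]$, and define $\sigma=O(1)$ by $a_0v_0=\sigma u$. We have just shown that $a_1v_1=\sigma u+O(u^2)$. With $\Lambda=\sqrt{h_0}/a_0+\sqrt{h_1}/a_1$, it follows that
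$$P[\kappa^2v]=(a_0+a_1)\sigma u+O(u^2),\qquad\lambda:=\sqrt{h_0}\,v_0+\sqrt{h_1}\,v_1=\Lambda\sigma u+O(u^2).$$

On $\{m_1=i\}$ we have
$$H\ge\lambda\sqrt{h_i}\,v-\lambda^2/2-C\lambda^3 .$$
If $v\ge2\lambda\sqrt{\bar\alpha}/\alpha$, this follows from $H\ge\alpha v^2/2$. Otherwise it follows from the Taylor bound $H\ge h_iv^2/2-Cv^3$. Integrating gives $PH\ge\lambda^2/2-C\lambda^3$, so (11) becomes
$$\mathcal E\le\Big(\sqrt{2(a_0+a_1)\sigma}-\tfrac12\Lambda^2\sigma^2+o(1)\Big)u^2 .$$
The first two terms are maximized at the $\sigma_*>0$ with $\sqrt{2(a_0+a_1)\sigma_*}=2\Lambda^2\sigma_*^2$. The maximum is
$$\tfrac32\Lambda^2\sigma_*^2=\frac32\Big(\frac{a_0+a_1}{2\Lambda}\Big)^{2/3}=c_L.\qquad∎$$

### 4.3 Proof of the lower bounds in Theorem 2(a) and (b)

We keep the notation of Section 4.2. Fix $\sigma,\gamma>0$ and $0<\eta<\sqrt{2(a_0+a_1)\sigma}$. Constants may now depend on these three numbers, which are chosen below. "With high probability" means with probability tending to one, uniformly over the choice of $t\in[T/2,T]$.

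**The distribution.** Let $b_1\equiv+1$, and draw $y$ so that $m_1=i$ with probability $\pi_i=\sqrt{h_i}/(a_i\Lambda)$. Given $m_1=i$, let $d_2,\dots,d_M$ be independent Bernoulli$(q_i)$ variables, where
$$\pi_0a_0q_0=\sigma u+\gamma u^2,\qquad\pi_1a_1q_1=\sigma u .$$
Put $x=(d_2,\dots,d_M)$ and $b_j=1-2d_j$. For $j\ge2$,
$$P[\kappa d_j]=\gamma u^2,\qquad P[\kappa^2d_j]\sim(a_0+a_1)\sigma u,\qquad\sum_i\pi_ih_iq_i^2\sim\Lambda^2\sigma^2u^2 .$$
By convexity,
$$R(\theta)-R_1\ge P[\kappa v_\theta]=\gamma u^2(1-\theta_1).\tag{12}$$
So $b_1$ is the best convex aggregate, and the regret is never negative. If $\theta_1=0$, then $v_\theta$ has conditional mean $q_i$ given $m_1=i$. Jensen's inequality and Taylor's theorem then give
$$R(\theta)-R_1\ge\big(\gamma+\tfrac12\Lambda^2\sigma^2-o(1)\big)u^2.\tag{13}$$

Next, fix $\theta$ and $j\ge2$. Given $m_1=i$, the variable $v'=v_\theta-\theta_jd_j$ is independent of $d_j$ and has mean at most $q_i$. Moreover $\psi_\theta\le h_iv'+C(\theta_j+v'^2)$. Hence
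$$P[v_\theta d_j]\le\big(\Lambda^2\sigma^2/\alpha+o(1)\big)u^2+Cu\theta_j,\tag{14}$$
$$P[\psi_\theta d_j]\le\big(\Lambda^2\sigma^2+o(1)\big)u^2+Cu\big(\theta_j+Pv_\theta^2\big).\tag{15}$$

**Many models are lucky.** Let
$$J_t=\Big\{j\ge2:\ \frac1t\sum_{s\le t}(\kappa d_j)(x_s,y_s)\le(\gamma-\eta)u^2\Big\}.$$
We claim that with high probability $|J_t|\ge e^{c\rho}/u$, so that $1/|J_t|=o(u)$.

We use Kolmogorov's lower bound (Stout, 1974, Theorem 5.2.2). If $S$ is a sum of independent, centered, uniformly bounded variables with total variance $\varsigma^2$, and if $z\to\infty$ and $z/\varsigma\to0$, then $\mathbb P[S\le-z\varsigma]\ge e^{-(1+o(1))z^2/2}$.

Condition on $y_1,\dots,y_t$. With high probability their frequencies are within $T^{-2/5}=o(u)$ of $\pi_0,\pi_1$. The sums defining $J_t$ are then i.i.d. over $j$, with mean $t(\gamma+o(1))u^2$ and variance $\varsigma^2\sim t(a_0+a_1)\sigma u$. Membership in $J_t$ is a downward deviation of size $z\varsigma$, where
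$$\frac{z^2}2\sim\frac{\eta^2}{2(a_0+a_1)\sigma}\cdot\frac tT\,\rho,\qquad \frac z\varsigma=O(u).$$
By the choice of $\eta$, it has probability at least $e^{-(1-2c)\rho}$ for some $c>0$. So $|J_t|$ is binomial with mean at least $\frac12T^{1/3}e^{2c\rho}$. Since $1/u\le T^{1/3}$, Chebyshev's inequality proves the claim.

**Stacking.** Take $\sigma=\sigma_*$, any $\gamma<\Lambda^2\sigma_*^2$, and $\eta$ with $\gamma+\Lambda^2\sigma_*^2<\eta<2\Lambda^2\sigma_*^2$. Let $\theta$ be any stacking solution on the first $t$ examples, and let $\hat P$ refer to these examples. This changes $\tau$ by a factor of at most two.

With high probability, (7) with comparator $b_1$ gives $Pv_\theta^2\le C(\tau^{2/3}+\tau)=o(u)$. Let $\theta'$ be uniform on $J_t$. Averaging (14) and (15) over $J_t$ gives
$$P[v_\theta v_{\theta'}]=O(u^2),\qquad P[\psi_\theta v_{\theta'}]\le(\Lambda^2\sigma_*^2+o(1))u^2 .$$
By (9) and the definition of $J_t$,
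$$\hat P[(\kappa+\psi_\theta)v_{\theta'}]\le\big(\gamma-\eta+\Lambda^2\sigma_*^2+o(1)\big)u^2<0 .$$
If $\theta_1$ were positive, (8) shows that moving a little weight from model $1$ to $J_t$ would lower the empirical risk. So with high probability every solution has $\theta_1=0$, and (13) applies. Taking $t=T$ and letting $\gamma\uparrow\Lambda^2\sigma_*^2$ gives the constant $\frac32\Lambda^2\sigma_*^2=c_L$. This completes part (a).

**Mirror descent.** Choose $\sigma$ so small that $(2\bar\alpha/\alpha)\Lambda^2\sigma^2<\sqrt{2(a_0+a_1)\sigma}$. Then choose admissible $\gamma,\eta$ with $\gamma+(2\bar\alpha/\alpha)\Lambda^2\sigma^2<\eta$.

Let $X_{s,j}=(v_{\theta_{s-1}}d_j)(x_s,y_s)\in[0,1]$. Since $e^X\le1+2X$ on $[0,1]$, the process
$$\exp\sum_{s\le t}\big(X_{s,j}-2P[v_{\theta_{s-1}}d_j]\big)$$
is a supermartingale. So with probability at least $1-1/T$, for every $j$,
$$\sum_{s\le t}X_{s,j}\le2\sum_{s\le t}P[v_{\theta_{s-1}}d_j]+T\tau .$$
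By (8), $\xi_{t,j}-\xi_{t,1}\le\sum_{s\le t}\big((\kappa d_j)(x_s,y_s)+\bar\alpha X_{s,j}\big)$. Averaging over $J_t$ and using (14), with high probability
$$\frac1{t|J_t|}\sum_{j\in J_t}(\xi_{t,j}-\xi_{t,1})\le\Big(\gamma-\eta+\frac{2\bar\alpha}\alpha\Lambda^2\sigma^2+o(1)\Big)u^2<0 .$$
Some model then has $\xi_{t,j}<\xi_{t,1}$, so $\theta_{t,1}\le1/2$ whatever the temperature. Hence $\mathbb E[1-\theta_1^{\rm md}]\ge1/4-o(1)$, and (12) proves part (b). ∎

## 5 Related Work

Lecué and Mendelson (2009) asked whether least squares over the convex hull is optimal for model selection aggregation, and gave a real-valued counterexample. Lecué and Mendelson (2013) showed that, up to logarithms, its worst-case regret is as large as the convex aggregation rate. Lecué (2013) proved that it attains the latter rate. These are the closest works to ours. We know of no earlier result showing that the conclusion changes for classifiers. For classifiers under a scale of margin losses, Lecué (2007) found the optimal model selection rates and showed that selecting a single model can be suboptimal.

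Procedures designed for model selection are known to attain the rate $\log(M)/T$. They include mirror averaging (Juditsky, Rigollet and Tsybakov, 2008), the star algorithm (Audibert, 2007), $Q$-aggregation (Lecué and Rigollet, 2014) and, in expectation, exponential weights (Høgsgaard, Rebeschini and Wegel, 2026). Gaillard, Stoltz and van Erven (2014) and Wintenberger (2017) obtain fast rates and comparator-dependent bounds by adding a second-order correction for each model to the update. Our results say when plain convex aggregation is enough. Under Assumption 1 it needs no such change if $L'(1)=0$, and otherwise retuning the temperature cannot replace one.

Srebro, Sridharan and Tewari (2010) proved bounds for smooth losses that scale with the risk of the comparator. For the squared loss $\Gamma(\theta)\le4\min\{R(\theta),P(1-f_\theta^2)\}$, so Theorem 1 refines their bounds in our setting. It gives a fast rate against single models even when every model has large risk.

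Importance weighted active learning is due to Beygelzimer, Dasgupta and Langford (2009). Castro, Hellström and van Erven (2023) derived a rule close to (1) for prediction with experts under the zero-one loss.

Lemma 1 builds on the analysis of votes through randomly drawn committees (Schapire et al., 1998; Germain et al., 2006; Masegosa et al., 2020). It also uses the classical spectrum of the Bernstein–Durrmeyer operator (Berens and Xu, 1991). Vinayak et al. (2019) proved a related bound on the Bernstein coefficients of Chebyshev polynomials.

## 6 The Number of Queries

Ganti (2015) observed apparently sublinear query counts on several datasets, and asked for an upper bound. For SMD-VT our analysis gives one.

**Corollary 1.** *Run SMD-VT with the squared loss and the rule (1), and let $\theta^*$ minimize $R$. The number of queries $N_T$ satisfies*
$$\big|\mathbb EN_T-T\,P(1-f_{\theta^*}^2)\big|\le\frac{T^{1-\mu}}{1-\mu}+CT\sqrt{\Psi\big(\theta^*,\log(M)/n\big)} .$$

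*Proof.* We have $|p_t-(1-f_{\theta^*}^2)|\le t^{-\mu}+4|w_{\theta_{t-1}}-w_{\theta^*}|$. The averaged form of (7), with $\theta^\circ=\theta^*$, has $\mathcal E\ge0$, so $D\le C\Psi$. Sum over $t$ and apply the Cauchy–Schwarz inequality. ∎

For a fixed problem, $\mathbb EN_T$ is therefore sublinear exactly when the best aggregate agrees almost surely with a single model. In that case $\mu=1/3$ gives $O(T^{2/3}\sqrt{\log M})$ expected queries and excess risk $O(T^{-2/3}\log M)$.

## 7 Conclusions and Discussions

Among the losses of Assumption 1, convex aggregation of classifiers solves model selection at the optimal rate exactly when the loss is flat at margin one. Otherwise its regret has exponent $2/3$, and for stacking we found the leading constant. Two directions remain open.

**Other convex losses.** We have not treated losses with kinks or with vanishing curvature. The constant $c_L$ involves only the margins $\pm1$, which suggests that other behavior near those points gives other exponents.

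**Lower bounds under active sampling.** Theorem 1 uses only the floor $p_t\ge t^{-\mu}$, so it shows no label savings over passive learning. Theorem 2 concerns the case where all labels are seen. We do not know whether some query rule gives importance weighted stacking a better exponent than $2/3$ in the number of labels.

## Appendix A. Auxiliary Results

**Lemma 1.** *Let $\tau=\log(M/\delta)/n$. There is an absolute constant $C$ such that, with probability at least $1-\delta$, for all vote products $Z$, all $\theta\in\Delta_M$ and all $\chi\in C^3[0,1]$,*
$$\big|(\hat P-P)[Z\chi(w_\theta)]\big|\le C\|\chi\|_{C^3}\big(\sqrt{\tau PZ}+\tau\big).$$

*Proof.* Let $\mathsf C_k$ be the shifted Chebyshev polynomial, defined by $\mathsf C_k(\frac{1+\cos s}2)=\cos ks$. Put $N=k^2+k$. We first construct $F_k:\{0,\dots,N\}\to[-e,e]$ with
$$\mathbb EF_k(\mathrm{Bin}(N,w))=\mathsf C_k(w)\qquad\text{for all }w\in[0,1].\tag{16}$$

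Let $U\sim\mathrm{Beta}(\frac12,\frac12)$, whose orthogonal polynomials are the $\mathsf C_k$. Given $U$, let $S\sim\mathrm{Bin}(N,U)$. Define
$$(\Pi\chi)(w)=\mathbb E\big[\,\mathbb E[\chi(U)\mid S]\;\big|\;U=w\big].$$
This operator is self-adjoint for the law of $U$, because the inner product of $\chi$ and $\Pi\tilde\chi$ is $\mathbb E\big[\mathbb E[\chi(U)\mid S]\,\mathbb E[\tilde\chi(U)\mid S]\big]$. For $r\le N$,
$$\mathbb E[U^r\mid S]=\prod_{i=0}^{r-1}\frac{S+\frac12+i}{N+1+i}.$$
So $\Pi$ maps $w^r$ to $\lambda_rw^r$ plus terms of lower degree, with $\lambda_r=\prod_{i=0}^{r-1}\frac{N-i}{N+1+i}$. These two facts give $\Pi\mathsf C_k=\lambda_k\mathsf C_k$. Moreover
$$\frac1{\lambda_k}=\prod_{i=1}^k\Big(1+\frac k{k^2+i}\Big)\le e .$$
Thus $F_k(S)=\mathbb E[\mathsf C_k(U)\mid S]/\lambda_k$ satisfies (16).

Next consider the functions $F=Z_0\,F_k(m_{j_1}+\dots+m_{j_N})/e$, where $Z_0$ is a product of three factors from $\{1,m_j,1-m_j:j\le M\}$. For each $k$ there are at most $(2M+1)^3M^{N}$ of them, and each satisfies $F^2\le Z_0$. Apply (3) with $\ell=C(k+1)^2\log(M/\delta)$, and take a union bound over all $F$ and all $k\ge0$. With probability at least $1-\delta$, all of them satisfy
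$$|(\hat P-P)F|\le C(k+1)^2\big(\sqrt{\tau PZ_0}+\tau\big).$$

On this event, draw $j_1,\dots,j_N$ from $\theta$, and draw the indices in $Z_0$ from the weight vectors that define $Z$, all independently. Pointwise, $Z_0$ averages to $Z$, and by (16) $eF$ averages to $Z\mathsf C_k(w_\theta)$. Jensen's inequality gives
$$\big|(\hat P-P)[Z\mathsf C_k(w_\theta)]\big|\le C(k+1)^2\big(\sqrt{\tau PZ}+\tau\big).$$

Finally, expand $\chi=\sum_kc_k\mathsf C_k$. Parseval's identity for $s\mapsto\chi(\frac{1+\cos s}2)$ and its third derivative gives $\sum_k(k+1)^6c_k^2\le C\|\chi\|_{C^3}^2$. By Cauchy–Schwarz, $\sum_k(k+1)^2|c_k|\le C\|\chi\|_{C^3}$. Summing over $k$ proves the lemma. ∎

The next lemma is the standard second-order analysis of exponential weights (Cesa-Bianchi, Mansour and Stoltz, 2007), written out for our temperature.

**Lemma 2.** *For every $\theta\in\Delta_M$, Algorithm 1 satisfies*
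$$\sum_{t=1}^T\langle g_t,\theta_{t-1}-\theta\rangle\le3\sqrt{V_T\log M}+4GT^\mu\log M .$$

*Proof.* Put $\beta_0=2G$ and $\Phi_\beta(\xi)=\beta\log\big(\frac1M\sum_je^{-\xi_j/\beta}\big)$. By the power mean inequality, $\Phi_\beta$ is non-increasing in $\beta$.

For $j\sim\theta_{t-1}$, the variable $g_{t,j}$ has variance $V_t-V_{t-1}$ and lies within $2Gt^\mu\le\beta_{t-1}$ of its mean. Using $e^z\le1+z+z^2$ for $z\le1$,
$$\Phi_{\beta_t}(\xi_t)\le\Phi_{\beta_{t-1}}(\xi_t)\le\Phi_{\beta_{t-1}}(\xi_{t-1})-\langle g_t,\theta_{t-1}\rangle+\frac{V_t-V_{t-1}}{\beta_{t-1}} .$$
Since $V_t-V_{t-1}\le G^2t^{2\mu}$ and $4\log M\ge1$, we have $\beta_{t-1}^2\ge V_t/\log M$. So the last terms sum to at most $2\sqrt{V_T\log M}$.

To finish, sum over $t$ and use $\Phi_{\beta_0}(0)=0$ together with
$$\Phi_{\beta_T}(\xi_T)\ge-\langle\xi_T,\theta\rangle-\beta_T\log M,\qquad\beta_T\log M\le4GT^\mu\log M+\sqrt{V_T\log M}.\qquad∎$$

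**Proof of Theorem 2(c).** By part (a), there are constants $\rho_0\ge1$ and $c_0>0$ such that the claim holds when $\rho_0\le\rho\le c_0T$. If $\rho>c_0T$, both sides are of order one, by (2). In the remaining case $\rho<\rho_0$, we must show that $\mathcal S(T,M)\asymp M/T$.

For the upper bound, let $(o_k)$ be an orthonormal basis of the span of the $d_j$ in $L^2(P)$, and let $Y^2=\sum_k((P-\hat P)[\kappa o_k])^2$. Then $(P-\hat P)[\kappa v]\le|Y|\sqrt D$ and $\mathbb EY^2\le a_1^2M/T$. By (10), for every $\delta$, with probability at least $1-\delta$,
$$\mathcal E\le C\big(Y^2+\log(M/\delta)/T\big).$$
Integrating over $\delta$ gives $\mathbb E\mathcal E\le CM/T$.

For the lower bound, (2) covers bounded $M$. For large $M$, let $T'=\lfloor(Me^{-\rho_1})^3\rfloor\le T$, where $\rho_1\ge\rho_0$ is a large constant. Section 4.3, applied to $(T',M)$, gives a distribution on which stacking has expected regret at least $cT'^{-2/3}$ at every sample size in $[T'/2,T']$.

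Draw each example from this distribution with probability $3T'/(4T)$, and otherwise use a point where all models are right. Those points do not affect the minimizers. With probability at least $1/2$, the number of other examples lies in $[T'/2,T']$. Since the regret is never negative, its expectation is at least a constant multiple of $(T'/T)\,T'^{-2/3}\asymp M/T$. ∎
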